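# A short convergence proof for a relaxed inertial projected gradient method for completely positive factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Nguyen showed that, under their conditions on the parameters, the relaxed inertial projected gradient method for completely positive factorization converges to a critical point, at a rate governed by a Łojasiewicz exponent. We give a short proof of both results under the same conditions. The only substantial result we quote is the classical gradient inequality for polynomials. Convergence and the linear and sublinear rates follow by telescoping from one inequality between two consecutive values of an energy. We bound the error in the objective values in absolute value, and show by an example that the additional claim in the original rate statement, that this error is eventually nonnegative, can fail.

**Key Words.** completely positive matrices, projected gradient method, inertia, relaxation, Łojasiewicz inequality

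**AMS subject classification.** 15A23, 65K10, 90C26

## 1 Introduction

The *completely positive* matrices of order $n$ are the products $A=XX^T$ in which $X\in\mathbb R^{n\times r}$ has nonnegative entries. To search for such a factor, Boţ and Nguyen proposed in [7] to minimize $\frac12\|A-XX^T\|_F^2$ over the nonnegative part of a ball, using projected gradient steps with inertia and relaxation. Their main theorem states that, for admissible parameters and any feasible starting point, the whole sequence of iterates converges to a critical point [7, Theorem 12]. Rates are given in [7, Theorem 16].

Their proof follows the scheme of Attouch and Bolte [2], Attouch, Bolte and Svaiter [3], and Bolte, Sabach and Teboulle [6]. One regularizes the objective function in twice as many variables, studies the cluster points, and applies the nonsmooth Łojasiewicz inequality of [5]. This gives a recursion linking three consecutive step lengths. The rates need a second recursion, a quoted lemma that solves it, and a further argument to pass from values to iterates.

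The shortest alternative we know is to check the hypotheses of an abstract convergence theorem, such as that of Ochs, Chen, Brox and Pock [13, Theorem 3.7]. This moves the work elsewhere. The nonsmooth inequality is still needed, the proof of that theorem combines a recursion for step lengths with an induction that traps the iterates, and the rates remain to be proved.

In this paper we estimate the decrease of an energy instead of the steps. If $h_k$ is the gap between the energy and its limit, we show that, for some $\theta\in[1/2,1)$ and all large $k$,

$$h_k^{\theta}\le K\sqrt{h_k-h_{k+1}}. \tag{1.1}$$

The left-hand side contains $h_k$, where the usual argument has $h_{k+1}$. Because of this, (1.1) can be summed directly. Comparison with $\int s^{-\theta}ds$ bounds the length of the trajectory, and comparison with $\int s^{-2\theta}ds$ gives the sublinear rate. No recursion for step lengths, trapping induction or auxiliary lemma on sequences is needed. The nonsmooth Łojasiewicz inequality is not needed either, because the subgradients produced by the algorithm are gradients of one explicit quartic polynomial.

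Several ingredients come from earlier work. The descent computation is a condensed form of the one in [7]. Wen, Chen and Pong [16, Lemma 3.6] chose the weight in the energy so that its decrease controls two consecutive steps, and obtained linear convergence for the unrelaxed method under an error bound. Qian, Tao, Pan and Qi [14] summed square roots of energy decreases for nonmonotone methods, by means of a multistep recursion. The absorption of quadratic terms when $\theta\ge1/2$ appears in Li and Pong [11]. Nonsmooth gradient inequalities were derived from auxiliary polynomials involving multipliers by Li, Mordukhovich and Phạm [10] and by Dinh and Phạm [9]. The final summation is Łojasiewicz's length argument [12], used for discrete methods by Absil, Mahony and Andrews [1]. Our contribution is the reduction of the analysis of [7], for its whole parameter range, to (1.1).

## 2 Preliminaries

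### 2.1 Notations

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The product $X\circ Y$, the positive part $[X]_+$ and the square root of a nonnegative matrix are taken entrywise. We write $a_k=O(b_k)$ if $|a_k|\le Cb_k$ for some constant $C$ and all large $k$.

### 2.2 Tools from variational analysis

Let $\mathcal C$ be a nonempty closed convex subset of a Euclidean space, with indicator function $\delta_{\mathcal C}$. Its *normal cone* at $z\in\mathcal C$ is $\mathbf N_{\mathcal C}(z):=\{v:\langle v,x-z\rangle\le0\ \ \forall x\in\mathcal C\}$. The projection onto $\mathcal C$ is continuous and, for $z\in\mathcal C$,

$$z=\mathbf{Pr}_{\mathcal C}(g)\iff g-z\in\mathbf N_{\mathcal C}(z). \tag{2.1}$$

For $F=f+\delta_{\mathcal C}$ with $f$ smooth, we put $\partial F(z):=\nabla f(z)+\mathbf N_{\mathcal C}(z)$. This agrees with the limiting subdifferential used in [7] (see [15, Exercise 8.8]). A point $\bar z\in\mathcal C$ is *critical* if $0\in\partial F(\bar z)$. A number $\theta\in[0,1)$ is a *Łojasiewicz exponent* of $F$ at $\bar z$ if, for some $C>0$,

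$$|F(z)-F(\bar z)|^\theta\le C\|v\|$$

whenever $z\in\mathcal C$ is near $\bar z$, $F(z)\ne F(\bar z)$ and $v\in\partial F(z)$.

We use the following classical fact, which is trivial when $\nabla P(\bar u)\neq0$.

**Theorem 1** (Łojasiewicz [12]). *For every real polynomial $P$ on $\mathbb R^N$ and every $\bar u\in\mathbb R^N$, there are $\theta\in[1/2,1)$ and $C>0$ such that $|P(u)-P(\bar u)|^\theta\le C\|\nabla P(u)\|$ on an open neighbourhood of $\bar u$.*

## 3 The model and its convergence analysis

### 3.1 The model

Fix a nonzero completely positive matrix $A\in\mathbb R^{n\times n}$ and an integer $r\ge1$, and let $R:=\sqrt{\operatorname{trace}(A)}$. The function to be minimized is $\Psi:=\mathcal E+\delta_{\mathcal D}$, where

$$\mathcal E(X):=\tfrac12\|A-XX^T\|^2,\qquad \mathcal D:=\{X\in\mathbb R_+^{n\times r}:\|X\|\le R\}.$$

Note that $\nabla\mathcal E(X)=-2(A-XX^T)X$. For $\alpha_+\in[0,1]$ we set

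$$L:=2\big[(3+8\alpha_++6\alpha_+^2)R^2-\lambda_{\min}(A)\big]>0,\qquad \ell:=2\|A\|_2,\qquad q:=\sqrt{\frac{L}{L+\ell}}.$$

The next proposition collects two elementary facts (compare [4, Theorem 7.1] and [7, Proposition 2]).

**Proposition 2.**

(i) *Let $G\in\mathbb R^{n\times r}$, $M:=[-G]_+$ and $\lambda:=\max\{0,\|[G]_+\|/R-1\}$. Then $Z=\mathbf{Pr}_{\mathcal D}(G)$ satisfies*

$$G-Z=\lambda Z-M,\qquad M\circ Z=0,\qquad \lambda(\|Z\|^2-R^2)=0. \tag{3.1}$$

(ii) *If $\|Z\|\le R$ and $\|Y\|\le(1+2\alpha_+)R$, then*

$$-\tfrac\ell2\|Z-Y\|^2\le\mathcal E(Z)-\mathcal E(Y)-\langle\nabla\mathcal E(Y),Z-Y\rangle\le\tfrac L2\|Z-Y\|^2. \tag{3.2}$$

*Proof.* (i) The matrix $Z:=[G]_+/(1+\lambda)$ lies in $\mathcal D$ and satisfies (3.1). It is the projection of $G$ by (2.1), because for $X\in\mathcal D$

$$\langle G-Z,X-Z\rangle=\lambda(\langle Z,X\rangle-R^2)-\langle M,X\rangle\le0.$$

(ii) Put $U:=Z-Y$, so that $ZZ^T-YY^T=UY^T+YU^T+UU^T=UZ^T+YU^T$. Expanding the square shows that the middle term of (3.2) equals

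$$-\langle AU,U\rangle+\|Y^TU\|^2+\tfrac12\|UZ^T+YU^T\|^2.$$

This is at least $-\|A\|_2\|U\|^2$ and at most

$$\big[-\lambda_{\min}(A)+(1+2\alpha_+)^2R^2+\tfrac12(2+2\alpha_+)^2R^2\big]\|U\|^2=\tfrac L2\|U\|^2.\qquad\square$$

### 3.2 The algorithm and a decreasing energy

**Algorithm 1** ([7]).

**Input:** points $X_1=X_0\in\mathcal D$, a sequence $\{\alpha_k\}_{k\ge1}\subseteq[0,1]$ with $\alpha_+:=\sup_k\alpha_k$, and $\rho\in(0,1]$ such that

$$1+\alpha_+-q<\frac1\rho<1+q. \tag{3.3}$$

**Main iterate:** for $k\ge1$ compute

$$\begin{aligned}
Y_k&:=X_k+\alpha_k(X_k-X_{k-1}), &\qquad G_k&:=Y_k-\tfrac1L\nabla\mathcal E(Y_k),\\
Z_{k+1}&:=\mathbf{Pr}_{\mathcal D}(G_k), & X_{k+1}&:=(1-\rho)X_k+\rho Z_{k+1}.
\end{aligned}$$

Condition (3.3) is [7, (3.10)] after taking reciprocals. It says that $\beta:=\max_{0\le\alpha\le\alpha_+}|1/\rho-1-\alpha|$ is smaller than $q$. Consequently,

$$0\le\tau:=L\Big(\frac1\rho-1\Big)+(L+\ell)\beta^2<\frac L\rho.$$

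This $\tau$ is the constant of [7, (3.15b)]. With the positive numbers $b:=\frac14(L/\rho+\tau)$ and $c:=\frac14(L/\rho-\tau)$, we define for $k\ge2$

$$\Delta_k:=X_k-X_{k-1},\qquad H_k:=\mathcal E(Z_k)+b\|\Delta_k\|^2.$$

**Lemma 3.** *For every $k\ge2$,*

$$H_k-H_{k+1}\ge c\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).$$

*Proof.* By convexity all $X_k$ lie in $\mathcal D$, so $\|Y_k\|\le(1+2\alpha_+)R$. Since $Z_k\in\mathcal D$, we have $\langle G_k-Z_{k+1},Z_k-Z_{k+1}\rangle\le0$, that is,

$$\langle\nabla\mathcal E(Y_k),Z_{k+1}-Z_k\rangle\le\tfrac L2\big(\|Z_k-Y_k\|^2-\|Z_{k+1}-Y_k\|^2-\|Z_{k+1}-Z_k\|^2\big).$$

Adding the upper bound in (3.2) for $(Z_{k+1},Y_k)$ and the lower bound for $(Z_k,Y_k)$ gives

$$\mathcal E(Z_{k+1})+\tfrac L2\|Z_{k+1}-Z_k\|^2\le\mathcal E(Z_k)+\tfrac{L+\ell}2\|Z_k-Y_k\|^2.$$

The update rules yield

$$Z_k-Y_k=(1/\rho-1-\alpha_k)\Delta_k,\qquad \Delta_{k+1}=(1-\rho)\Delta_k+\rho(Z_{k+1}-Z_k).$$

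Hence $\|Z_k-Y_k\|\le\beta\|\Delta_k\|$ and, by convexity, $\|\Delta_{k+1}\|^2\le(1-\rho)\|\Delta_k\|^2+\rho\|Z_{k+1}-Z_k\|^2$. Substituting these, we obtain

$$\mathcal E(Z_{k+1})+\frac L{2\rho}\|\Delta_{k+1}\|^2\le\mathcal E(Z_k)+\frac\tau2\|\Delta_k\|^2. \tag{3.4}$$

This is the claim, since $L/(2\rho)=b+c$ and $\tau/2=b-c$. $\square$

The nonnegative sequence $\{H_k\}$ therefore decreases to a limit $H_*$. Put

$$h_k:=H_k-H_*,\qquad d_k:=\sqrt{h_k-h_{k+1}},\qquad V_k:=\nabla\mathcal E(Z_{k+1})+L(G_k-Z_{k+1}).$$

Then $d_k^2\le h_k\to0$, and $V_k\in\partial\Psi(Z_{k+1})$ by (2.1). The quantity $d_k$ controls everything we need:

$$\|\Delta_k\|+\|\Delta_{k+1}\|=O(d_k),\qquad \|V_k\|=O(d_k),\qquad h_k=\mathcal E(Z_{k+1})-H_*+O(d_k^2). \tag{3.5}$$

The first estimate is Lemma 3. The second follows from the first, since $\nabla\mathcal E$ is Lipschitz continuous on bounded sets and

$$V_k=\nabla\mathcal E(Z_{k+1})-\nabla\mathcal E(Y_k)-L(Z_{k+1}-Y_k),\qquad Z_{k+1}-Y_k=\Delta_{k+1}/\rho-\alpha_k\Delta_k.$$

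For the third, write $h_k=h_{k+1}+d_k^2=\mathcal E(Z_{k+1})-H_*+b\|\Delta_{k+1}\|^2+d_k^2$.

### 3.3 Global convergence and rates

We first apply Theorem 1 to a Lagrangian whose multipliers are written as squares.

**Lemma 4.** *There is $\theta\in[1/2,1)$ such that*

$$|\mathcal E(Z_{k+1})-H_*|^\theta=O(\|V_k\|). \tag{3.6}$$

*Proof.* On $\mathbb R^{n\times r}\times\mathbb R^{n\times r}\times\mathbb R$ consider the polynomial

$$P(Z,W,\mu):=\mathcal E(Z)-L\langle W\circ W,Z\rangle+\tfrac L2\mu^2(\|Z\|^2-R^2),$$

whose gradient is

$$\nabla P=\big(\nabla\mathcal E(Z)+L(\mu^2Z-W\circ W),\ -2L\,W\circ Z,\ L\mu(\|Z\|^2-R^2)\big).$$

Let $M_k$ and $\lambda_k$ be associated with $G_k$ as in Proposition 2 (i), and put $u_k:=(Z_{k+1},\sqrt{M_k},\sqrt{\lambda_k})$. This sequence is bounded because $\{G_k\}$ is. By (3.1) and (3.5),

$$P(u_k)=\mathcal E(Z_{k+1})\to H_*,\qquad \nabla P(u_k)=(V_k,0,0).$$

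Thus $P=H_*$ on the compact set of cluster points of $\{u_k\}$. Cover this set by finitely many of the neighbourhoods that Theorem 1 provides at its points. For large $k$, the point $u_k$ lies in their union and $|P(u_k)-H_*|\le1$. So (3.6) holds with the largest of the finitely many exponents. $\square$

The next lemma is the central step.

**Lemma 5.** *If (3.6) holds for some $\theta\in[1/2,1)$, then there is $K>1$ such that, for all large $k$,*

$$h_k^\theta\le Kd_k\qquad\text{and}\qquad\sum_{j\ge k}d_j\le\frac K{1-\theta}\,h_k^{1-\theta}. \tag{3.7}$$

*Proof.* By (3.5) and (3.6), $h_k=O(d_k^{1/\theta}+d_k^2)$. This is $O(d_k^{1/\theta})$, because $1/\theta\le2$ and $d_k\to0$, and the first inequality follows. If $j$ is large and $h_j>0$, it gives

$$d_j\le Kh_j^{-\theta}d_j^2=Kh_j^{-\theta}(h_j-h_{j+1})\le K\int_{h_{j+1}}^{h_j}s^{-\theta}\,ds.$$

If $h_j=0$, both ends of this chain vanish. Summing over $j\ge k$ proves the second inequality. $\square$

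**Theorem 6.** *Every sequence $\{X_k\}_{k\ge0}$ generated by Algorithm 1 has finite length and converges to a critical point $X_*$ of $\Psi$.*

*Proof.* Lemmas 4 and 5 give $\sum_kd_k<\infty$, so $\sum_k\|\Delta_k\|<\infty$ by (3.5). Hence $X_k$ converges to some $X_*\in\mathcal D$, and so do $Y_k=X_k+\alpha_k\Delta_k$ and $Z_{k+1}=X_k+\Delta_{k+1}/\rho$. Passing to the limit in $Z_{k+1}=\mathbf{Pr}_{\mathcal D}(G_k)$ gives $X_*=\mathbf{Pr}_{\mathcal D}\big(X_*-\frac1L\nabla\mathcal E(X_*)\big)$. By (2.1), $0\in\partial\Psi(X_*)$. $\square$

In particular $H_*=\mathcal E(X_*)$, which is the number denoted by $\Psi_*$ in [7]. The rates in [7] are stated in terms of the function

$$\Psi_\tau(Z,X):=\Psi(Z)+\frac{\rho^2\tau}2\|Z-X\|^2.$$

Its subgradients at $(Z,X)$ are the pairs $\big(V+\rho^2\tau(Z-X),\,\rho^2\tau(X-Z)\big)$ with $V\in\partial\Psi(Z)$. Taking $X=Z$ shows that every Łojasiewicz exponent of $\Psi_\tau$ at $(X_*,X_*)$ is also one of $\Psi$ at $X_*$.

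**Theorem 7.** *Let $\{X_k\}_{k\ge0}$ be generated by Algorithm 1, with limit $X_*$, and let $\theta$ be a Łojasiewicz exponent of $\Psi_\tau$ at $(X_*,X_*)$.*

(i) *If $\theta=0$, then $X_k=Z_k=X_*$ for all large $k$.*

(ii) *If $\theta\in(0,1/2]$, then for some $Q\in(0,1)$*

$$|\mathcal E(Z_k)-\mathcal E(X_*)|=O(Q^k),\qquad\|X_k-X_*\|=O(Q^{k/2}).$$

(iii) *If $\theta\in(1/2,1)$, then*

$$|\mathcal E(Z_k)-\mathcal E(X_*)|=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\|X_k-X_*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$

*In* (ii) *and* (iii) *it suffices that $\theta$ be a Łojasiewicz exponent of $\Psi$ at $X_*$.*

*Proof.* (i) The subgradients $(V_k+\rho\tau\Delta_{k+1},-\rho\tau\Delta_{k+1})\in\partial\Psi_\tau(Z_{k+1},X_k)$ tend to zero. Since $\theta=0$, the value $\Psi_\tau(Z_{k+1},X_k)=\mathcal E(Z_{k+1})+\frac\tau2\|\Delta_{k+1}\|^2$ must equal $H_*$ for all large $k$. Then (3.4) gives $(L/\rho-\tau)\|\Delta_{k+1}\|^2\le0$, so the iterates are eventually constant.

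For the other two cases, an exponent in $(0,1/2]$ can be increased to $1/2$, so we may assume $\theta\ge1/2$. As $Z_{k+1}\to X_*$ and $V_k\in\partial\Psi(Z_{k+1})$, estimate (3.6) holds for this $\theta$, and hence so does (3.7). Together with (3.5), this gives

$$|\mathcal E(Z_k)-H_*|\le h_k+b\|\Delta_k\|^2=O(h_k),\qquad \|X_k-X_*\|\le\sum_{j\ge k}\|\Delta_{j+1}\|=O(h_k^{1-\theta}).$$

It remains to bound $h_k$, which we may assume positive for all $k$. By (3.7), $h_k^{2\theta}\le K^2(h_k-h_{k+1})$ for large $k$.

(ii) For $\theta=1/2$ this reads $h_{k+1}\le Qh_k$, with $Q:=1-K^{-2}$.

(iii) For $\theta>1/2$ it gives

$$K^{-2}\le h_k^{-2\theta}(h_k-h_{k+1})\le\int_{h_{k+1}}^{h_k}s^{-2\theta}\,ds=\frac{h_{k+1}^{1-2\theta}-h_k^{1-2\theta}}{2\theta-1}.$$

So $h_k^{1-2\theta}$ grows at least linearly, which means that $h_k=O(k^{-1/(2\theta-1)})$. $\square$

**Remark 8.** Theorem 6 is [7, Theorem 12]. Theorem 7 contains the finite termination statement and all the upper bounds of [7, Theorem 16]. Parts (ii) and (iii) of the latter also display the inequality $0\le\mathcal E(Z_k)-\Psi_*$ for large $k$. We have replaced it by a two-sided estimate because it is false in general, as the next section shows.

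## 4 A particular instance

With inertia, the iterates can move uphill and come to rest at a local maximum. The following example is not used in the proofs above.

**Example 1.** Let $n=r=100$, let $A$ be the identity matrix, and take $\rho=1$ and $\alpha_+=0.96$. Then $R=10$, $\ell=2$, $\eta:=2/L=1/1619.96$, and (3.3) holds. Let $J$ have entry $1$ in position $(1,1)$ and zeros elsewhere, and start at $X_0=X_1=10J$. The iterates are $X_k=t_kJ$, where $t_{k+1}$ is the projection onto $[0,10]$ of

$$y_k+\eta(y_k-y_k^3),\qquad\text{with}\quad y_k:=t_k-\alpha_kw_k,\quad w_k:=t_{k-1}-t_k.$$

If $t_k>0$, the choice $\alpha_k=0$ would give $t_{k+1}\ge(1-100\eta)t_k>\frac23t_k$. We can therefore define $\{\alpha_k\}$ by the following rule.

- (a) Take $\alpha_k=0.96$ if this gives $t_{k+1}>\frac23t_k$.
- (b) Otherwise use the intermediate value theorem to choose $\alpha_k\in[0,0.96]$ with $t_{k+1}=\frac23t_k$.

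All $t_k$ are then positive. Since $w_1=0$, we have $\alpha_1=0.96$, so that indeed $\sup_k\alpha_k=\alpha_+$.

Case (b) must occur. Suppose that $\alpha_k=0.96$ for all $k$. From $|y_k|\le20$ and $t_{k+1}>0$ we get $y_k>0$, hence $t_{k+1}\le y_k+\eta$, that is, $w_{k+1}\ge0.96\,w_k-\eta$. As $w_2=990\eta$, induction gives $w_k\ge(1015\cdot0.96^{k-2}-25)\eta$ for $k\ge2$. Using $0.96^{50}<0.2$, we reach the contradiction

$$10>t_1-t_{51}=\sum_{k=2}^{51}w_k\ge(1015\cdot20-1250)\eta>11.$$

Once (b) has occurred, it occurs at every later step. Indeed, if $t_k=\frac23t_{k-1}$, then $\alpha_k=0.96$ would give $t_{k+1}\le0.52(1+\eta)t_k<\frac23t_k$.

Hence $X_k\to X_*=0$ without finite termination, which rules out $\theta=0$. Yet for all large $k$

$$\mathcal E(Z_k)-\mathcal E(X_*)=-t_k^2+\tfrac12t_k^4<0.$$

## 5 Further perspectives

The polynomial in Lemma 4 also gives a rate with no unknown exponent. D'Acunto and Kurdyka [8] proved that, for a polynomial of degree $d\ge2$ in $N$ variables, Theorem 1 holds with $\theta=1-1/(d(3d-3)^{N-1})$. Here $d=4$ and $N=2nr+1$, so (3.6) holds with $\theta=1-1/m$, where $m:=4\cdot81^{nr}$. The proof of Theorem 7 (iii) uses the exponent only through (3.6). Every run of Algorithm 1 therefore satisfies

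$$\|X_k-X_*\|=O\big(k^{-1/(m-2)}\big).$$

This is far from the linear convergence observed numerically in [7]. We do not address the question raised there of when the exponent $1/2$ is available. By Theorem 7, it can be studied for $\Psi$ alone.
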